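\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MS}{\mbox{\rm MAL-SOC}}
\newcommand{\SM}{\mbox{\rm SOC-MAL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CoM}{\mathrm{CoM}}

\title{The Exact Effect of Malice on the Social Optimum\\ in Network Congestion Games}
\author{Claude}
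\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player SOC routes a $(1-\alpha)$ fraction of the flow from the source to the sink of a directed network. A player MAL routes the rest, aiming to make SOC's cost large. For parallel links with linear latencies, Chakrabarty, Karande and Sangwan proved that MAL can do no better than to play selfishly, and that the cost of malice is at most $\min\{4/3,\,1+\alpha/2\}$.

We extend the first result to all such networks. Let $\kappa$ be the largest number of edges shared by a path and a minimal cut; series-parallel networks have $\kappa=1$. For arbitrary continuous non-decreasing latencies, $\alpha$ units of malicious flow that move first harm SOC no more than $\kappa\alpha$ units of selfish flow. The factor $\kappa$ is optimal on every network and for every $\alpha$. We also show that the latencies which guarantee a pure equilibrium are exactly the concave $l$ for which $zl(z)$ is convex.

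We then determine the worst-case cost of malice of every network, for every $\alpha$. For linear latencies and at least two paths, it is $(1+\omega)^2/(1+2\omega)$ with $\omega=(\alpha+\sqrt{\alpha^2+8\alpha})/4$ if $\kappa=1$, and $1+(\kappa-1)\alpha$ otherwise. With MAL moving first, we obtain the exact value for polynomials of every degree with non-negative coefficients.
\end{abstract}

\section{Introduction}

An operator who routes traffic through a shared network competes with traffic that she does not control. Some of it is selfish and only wants to arrive quickly. Some of it, as in a denial of service attack, is sent in order to slow her down. We ask how much selfish traffic it takes to match the damage done by a given amount of malicious traffic, and how large that damage can be.

We use the game of Chakrabarty, Karande and Sangwan \cite{CKS}, played on a directed network $G$ with source $s$ and sink $t$. Every edge $e$ has a continuous non-decreasing latency $l_e:[0,\infty)\to[0,\infty)$. Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. The player MAL chooses an $s$-$t$ flow $\x$ of value $\alpha$, and the player SOC chooses an $s$-$t$ flow $\y$ of value $\beta$. SOC minimizes, and MAL maximizes,
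$$C(\x,\y)=\sum_e y_e\,l_e(x_e+y_e).$$
This zero-sum game is called $G_\alpha$. Its values for the two orders of play are
$$\MS=\max_\x\min_\y C(\x,\y)\ \le\ \min_\y\max_\x C(\x,\y)=\SM,$$
and they are equal exactly when a pure equilibrium exists.

The main theorem of \cite{CKS} concerns parallel links with linear latencies $a_ez+b_e$, where $a_e,b_e\ge0$. It says that a pure equilibrium exists in which MAL plays the Nash flow of value $\alpha$. Its authors note that selfish play can fail to be optimal in other networks. We show that the extent of this failure is governed by one number, which we call the {\em overlap} of the network:
$$\kappa=\max\{|P\cap T| : P \mbox{ a simple $s$-$t$ path},\ T \mbox{ an inclusion-minimal $s$-$t$ cut}\}.$$
Series-parallel networks have $\kappa=1$, and the Braess network has $\kappa=2$.

Our main result (Theorem \ref{thm:main}) is that {\em one unit of malice is worth at most $\kappa$ units of selfishness}. Let SOC play any $\y$, and let $\kappa\alpha$ units of selfish flow settle into an equilibrium $\w$ around it. Then, for arbitrary latencies,
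$$\MS\le C(\w,\y).$$
For linear latencies we also get $\SM\le C(\w,\y)$, where now $\w$ is the Nash flow of value $\kappa\alpha$ and $\y$ is a best response to it. On parallel links this is the theorem of \cite{CKS}. On no network, and for no $\alpha$, can $\kappa$ be replaced by a smaller number.

We also determine when the order of play is irrelevant (Theorem \ref{thm:pure}). A pure equilibrium exists on every network if each $l_e$ is concave and each $zl_e(z)$ is convex. Any other latency, suitably scaled, gives a game on two identical links with no pure equilibrium.

Our last result concerns the {\em cost of malice}
$$\CoM=\frac{\MS}{(1-\alpha)\OPT},$$
where $\OPT$, assumed positive here, is the least total cost of a flow of value $1$. This is the ratio defined in \cite{CKS} whenever a pure equilibrium exists. The bound proved there for linear parallel links is $\min\{4/3,1+\alpha/2\}$. Theorem \ref{thm:com} gives the exact worst case on each network. For linear latencies, on a network with at least two paths, it is
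$$\frac{(1+\omega)^2}{1+2\omega}\ \mbox{ with }\ \omega=\frac{\alpha+\sqrt{\alpha^2+8\alpha}}{4}\quad\mbox{if }\kappa=1,\qquad\qquad 1+(\kappa-1)\alpha\quad\mbox{if }\kappa\ge2.$$
The first expression is strictly below the bound of \cite{CKS} for all $\alpha\in(0,1)$. The same values hold for concave latencies. The theorem also gives the exact value for polynomials of degree at most $d$ with non-negative coefficients, which is $(1+(\kappa-1)\alpha)^d$ when $\kappa\ge2$.

Section \ref{sec:general} extends the main result to arbitrary non-atomic congestion games, including multicommodity networks.

\subsection{Related Work}

Besides \cite{CKS}, the closest work is that of Blocq and Orda \cite{BO}. For parallel links with strictly increasing, convex, continuously differentiable latencies, they prove that at the maximin profile the adversary routes its flow as selfish non-atomic users would. Our comparison with a selfish response to $\y$ follows their formulation. We drop the restriction on the network, and our inequality needs neither convexity nor differentiability. Unlike them, we assume finite latencies. Equilibria between an atomic player and non-atomic users go back to Harker \cite{Harker}; see also Wan \cite{Wan}.

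Karakostas and Viglas \cite{KV} and Babaioff, Kleinberg and Papadimitriou \cite{BKP} study a malicious player who attacks selfish users. A min-max problem like ours serves as the benchmark in \cite{KV}, and concave latencies are used in \cite{BKP} to obtain pure equilibria. The sufficiency half of Theorem \ref{thm:pure} is the classical convex-concave minimax theorem; our contribution there is the converse. Other models of malice appear in \cite{MSW,Gairing}.

Several of our tools have precedents. The idea of letting SOC fill the room that MAL leaves under a reference flow is Lemma 3.1 of \cite{CKS}, for parallel links. Our strategy in Section \ref{sec:com} combines it with Roughgarden's SCALE \cite{Rou01}, which \cite{CKS} analyzes separately. Comparing flows of different values is in the spirit of the bicriteria bound of Roughgarden and Tardos \cite{RT}. Our lower bound for $\kappa=1$ is a Pigou example, as in \cite{Rou03}. The one for larger $\kappa$ generalizes the example in Section 4 of \cite{CKS}, where one path runs through all the links.

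\subsection{Notational Preliminaries}\label{sec:prelim}

A {\em path} is a simple $s$-$t$ path, and we assume that $s\neq t$ and that a path exists. A {\em cut} is a set of edges meeting every path. If $T$ is a minimal cut and $e\in T$, then some path meets $T$ in $e$ alone. Let $\cP$ be the convex hull of the incidence vectors $\one_P$ of paths. A {\em flow of value $v$} is a vector in $v\cP$. We write $\z(T)=\sum_{e\in T}z_e$, and $\z^+$ for the coordinatewise positive part. For lengths $\bc\ge0$, the length of a shortest path is $D(\bc)=\min_{\bp\in\cP}\bc\cdot\bp$.

Write $l(\z)$ for the vector $(l_e(z_e))_e$. A flow $\w$ of value $\gamma$ is a {\em selfish response} to $\y$ if it uses only shortest paths for $\bc=l(\w+\y)$, that is, if $\bc\cdot\w=\gamma D(\bc)$. Selfish responses exist, since they are the minimizers of the convex potential
\begin{equation}\label{eq:potential}
\sum_e\int_0^{w_e}l_e(y_e+\xi)\,d\xi .
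\end{equation}
A {\em Nash flow} is a selfish response to $\y=0$. We write $\y\cong br(\w)$ if $\y$ minimizes $C(\w,\cdot)$ among flows of value $\beta$. Here $\w$ may have any value.

A minimal cut of a series composition is a minimal cut of one part. A minimal cut of a parallel composition is the union of a minimal cut of each part. By induction, series-parallel networks have $\kappa=1$.

In general $\kappa\le n/2$ on $n$ vertices. Indeed, a minimal cut consists of the edges leaving some vertex set, and two such edges on one path have no common endpoint. Equality holds for the path $s=u_1,v_1,\dots,u_k,v_k=t$ together with shortcuts $su_i$ ($i>1$) and $v_it$ ($i<k$), where the edges $u_iv_i$ form a minimal cut.

\section{Selfish Play and Pure Equilibria in Networks}\label{sec:main}

The first lemma says that SOC can get out of the way of any flow by giving up $\kappa$ times its value.

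\begin{Lem}\label{lem:reroute}
Let $\z$ and $\x$ be flows of values $v$ and $\nu$ with $v\ge\kappa\nu$, and let $\bc\ge0$. There is a flow $\y$ of value $v-\kappa\nu$ such that
$$\y\le(\z-\x)^+\qquad\mbox{and}\qquad\bc\cdot\y\le\bc\cdot\z-\kappa\nu D(\bc).$$
\end{Lem}

\begin{proof}
Give the edges capacities $(\z-\x)^+$. Every minimal cut $T$ has $\z(T)\ge v$ and $\x(T)\le\kappa\nu$, so its capacity is at least $v-\kappa\nu$. By the max-flow min-cut theorem, some flow $\y$ of value $v-\kappa\nu$ respects the capacities. The vector $\z-\y$ is non-negative, is conserved at all vertices other than $s$ and $t$, and has net outflow $\kappa\nu$ at $s$. It therefore decomposes into cycles and paths, with the paths having total weight $\kappa\nu$. Hence $\bc\cdot(\z-\y)\ge\kappa\nu D(\bc)$.
\end{proof}

Call a pair of length vectors $(\bc,\bm)$ {\em tight} if $0\le\bc\le\bm$ and every edge with $c_e<m_e$ lies on an $\bm$-shortest path.

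\begin{Lem}\label{lem:tight}
If $(\bc,\bm)$ is tight, then $(\bm-\bc)\cdot\bp\le\kappa\,(D(\bm)-D(\bc))$ for all $\bp\in\cP$.
\end{Lem}

\begin{proof}
Put $\bg=\bm-\bc$, and let $\z$ be the average of all $\bm$-shortest paths. Then $z_e>0$ whenever $g_e>0$. Choose $\epsilon\in(0,1/\kappa]$ with $\epsilon p_e\le z_e$ on these edges. Lemma \ref{lem:reroute}, applied to $\z$ and $\epsilon\bp$, gives a flow $\y$ of value $1-\kappa\epsilon$. It satisfies $z_e-y_e\ge\epsilon p_e$ whenever $g_e>0$. Therefore
$$\epsilon\,\bg\cdot\bp\ \le\ \bm\cdot(\z-\y)-\bc\cdot(\z-\y)\ \le\ D(\bm)-(1-\kappa\epsilon)D(\bm)-\kappa\epsilon D(\bc).$$
Dividing by $\epsilon$ gives the claim.
\end{proof}

Next we describe a bad instance on an arbitrary network. Choose a path $P$ and a minimal cut $T$ such that $A=P\cap T$ has $\kappa$ edges. For $e\in A$, let $P_e$ be a path meeting $T$ only in $e$, and put $\bu=\frac1\kappa\sum_{e\in A}\one_{P_e}$. For a real $d\ge1$, set
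\begin{equation}\label{eq:gadget}
l_e(z)=(\kappa z)^d\ \mbox{ on }A,\qquad l_e(z)=(d+1)\kappa^d\ \mbox{ on }T\setminus A,\qquad l_e(z)=0\ \mbox{ elsewhere}.
\end{equation}

\begin{Lem}\label{lem:gadget}
For the latencies \eqref{eq:gadget} we have $0<\OPT\le1$. If a flow $\x$ has the same load $h\le\alpha$ on every edge of $A$, then $\beta\bu\cong br(\x)$ and $C(\x,\beta\bu)=\beta(\kappa h+\beta)^d$. In particular, $\MS\ge\beta(\kappa\alpha+\beta)^d$.
\end{Lem}

\begin{proof}
The flow $\bu$ costs $1$. Every flow of value $1$ loads $T$, and so has positive cost.

The function $f(\eta)=\eta(\kappa h+\kappa\eta)^d$ is convex on $[0,\infty)$, and
$$0\le\mu:=f'(\beta/\kappa)\le(d+1)(\kappa h+\beta)^d\le(d+1)\kappa^d.$$
Any flow $\y$ of value $\beta$ has $\y(T)\ge\beta$. Bounding $f$ by its tangent at $\beta/\kappa$ gives
$$C(\x,\y)\ge\kappa f(\beta/\kappa)+\mu(\y(A)-\beta)+\mu\,\y(T\setminus A)\ge\kappa f(\beta/\kappa)=\beta(\kappa h+\beta)^d,$$
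and $\y=\beta\bu$ attains this value. For the last claim, take $\x=\alpha\one_P$.
\end{proof}

\begin{Thm}\label{thm:main}
Let $G$ be a network with overlap $\kappa$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Let the latencies be arbitrary. If $\y$ is any flow of value $\beta$ and $\w$ is a selfish response to $\y$ of value $\kappa\alpha$, then $\MS\le C(\w,\y)$.
\item[(b)] Let the latencies be linear. If $\w$ is a Nash flow of value $\kappa\alpha$ and $\y\cong br(\w)$, then $C(\x,\y)\le C(\w,\y)$ for every flow $\x$ of value $\alpha$. Thus $\SM\le C(\w,\y)$.
\item[(c)] There are linear latencies on $G$ for which both statements fail if $\kappa\alpha$ is replaced by any $\gamma\in[0,\kappa\alpha)$. Namely, there are a Nash flow $\w$ of value $\gamma$ and a flow $\y\cong br(\w)$ such that $\w$ is also a selfish response to $\y$, and $C(\w,\y)<\MS$.
\end{enumerate}
\end{Thm}

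\begin{proof}
(a) Put $\z=\w+\y$ and $\bc=l(\z)$, and let MAL play $\x$. Lemma \ref{lem:reroute} gives a flow $\y'\le(\z-\x)^+$ of value $\beta$. On every edge that $\y'$ uses, $x_e+y'_e\le z_e$, so the latency is at most $c_e$. Since $\bc\cdot\w=\kappa\alpha D(\bc)$,
$$C(\x,\y')\le\bc\cdot\y'\le\bc\cdot\z-\kappa\alpha D(\bc)=\bc\cdot\y=C(\w,\y).$$

(b) Put $\bc=l(\w)$, $g_e=2a_ey_e$ and $\bm=\bc+\bg$. Then $\bm$ is the gradient of $C(\w,\cdot)$ at its minimizer $\y$, so $\y$ uses only $\bm$-shortest paths. Hence $(\bc,\bm)$ is tight. We have $\bm\cdot\w\ge\kappa\alpha D(\bm)$ and $\bc\cdot\w=\kappa\alpha D(\bc)$, so Lemma \ref{lem:tight} gives
$$\bg\cdot\x\le\kappa\alpha\,(D(\bm)-D(\bc))\le\bm\cdot\w-\bc\cdot\w=\bg\cdot\w .$$
Finally, $C(\x,\y)-C(\w,\y)=\frac12\,\bg\cdot(\x-\w)\le0$.

(c) Use \eqref{eq:gadget} with $d=1$, and take $\w=\gamma\bu$ and $\y=\beta\bu$. Under either load $\w$ or $\w+\y$, the edges of $A$ share one latency, which is at most $\kappa$. The other edges of $T$ have latency $2\kappa$. So the paths $P_e$ are shortest, and $\w$ is both a Nash flow and a selfish response to $\y$. By Lemma \ref{lem:gadget}, $\y\cong br(\w)$ and
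$$C(\w,\y)=\beta(\gamma+\beta)<\beta(\kappa\alpha+\beta)\le\MS.$$
\end{proof}

We turn to the existence of pure equilibria. Call a latency $l$ {\em regular} if $l$ is concave and $zl(z)$ is convex. Examples are $az^r+b$ with $0\le r\le1$, and $\log(1+z)$.

\begin{Lem}\label{lem:convex}
If $zl_e(z)$ is convex for every $e$, then $C(\x,\y)$ is convex in $\y$.
\end{Lem}

\begin{proof}
Fix $h\ge0$ and a latency $l$ with $\phi(z)=zl(z)$ convex. For $\eta>0$ and $z=h+\eta$, the right derivative of $\eta\,l(h+\eta)$ with respect to $\eta$ is
$$(1-h/z)\,\phi'_+(z)+(h/z)\,l(z).$$
Both $\phi'_+$ and $l$ are non-decreasing, $\phi'_+\ge l$, and the weight on $\phi'_+$ is non-decreasing in $z$. So the right derivative is non-decreasing, and the continuous function $\eta\,l(h+\eta)$ is convex.
\end{proof}

\begin{Thm}\label{thm:pure}
If all latencies are regular, then $G_\alpha$ has a pure equilibrium, for every network and every $\alpha$. Conversely, if a latency $l$ is not regular, there are $\alpha\in(0,1)$ and $r>0$ such that the game on two parallel links, both with latency $l(rz)$, has no pure equilibrium.
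\end{Thm}

\begin{proof}
With regular latencies, $C$ is continuous, concave in $\x$, and convex in $\y$ by Lemma \ref{lem:convex}. Such a function has a saddle point on a product of compact convex sets \cite{Sion}.

For the converse, suppose all the two-link games have pure equilibria. After rescaling, this says that two links of latency $l$ admit a pure equilibrium whenever MAL has $2a$ units and SOC has $2b$ units, for any $a,b>0$. Put $\phi(z)=zl(z)$. We claim that for each $z>0$ and all sufficiently small $\delta>0$,
\begin{equation}\label{eq:mid}
l(z+\delta)+l(z-\delta)\le2l(z),\qquad\phi(z+\delta)+\phi(z-\delta)\ge2\phi(z).
\end{equation}
This is clear if $l$ is constant on a neighborhood of $z$, so assume that it is not.

Take $a+b=z$ and an equilibrium $(\x,\y)$. The equilibria of a zero-sum game form a product set, and here that set is invariant under exchanging the links. We may thus assume $x_1\ge x_2$ and $y_1\ge y_2$. Put $z_i=x_i+y_i$.

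For $0<\epsilon\le\min\{a,b\}$, either player can move $\epsilon$ units from link $1$ to link $2$. If MAL does so, $C$ changes by some $\Delta\le0$. If SOC does so, the total loads are the same as after MAL's move, and $C$ changes by
$$\Delta+\epsilon\,\big(l(z_2+\epsilon)-l(z_1-\epsilon)\big)\ge0.$$
Hence $l(z_2+\epsilon)\ge l(z_1-\epsilon)$, and letting $\epsilon\to0$ gives $l(z_2)\ge l(z_1)$. So $l$ is constant on $[z_2,z_1]$, an interval with midpoint $z$. Our assumption forces $z_1=z_2$, and therefore $\x=(a,a)$ and $\y=(b,b)$.

Thus the symmetric profile is an equilibrium for every split $z=a+b$. Fix $\delta\in(0,z)$. For $a\ge\delta$, MAL's deviation to $(a+\delta,a-\delta)$ gives the first inequality of \eqref{eq:mid}. For $b\ge\delta$, SOC's deviation to $(b+\delta,b-\delta)$ gives
$$(b+\delta)\,l(z+\delta)+(b-\delta)\,l(z-\delta)\ge2b\,l(z),$$
and letting $b\to z$ gives the second.

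If $\phi$ were not convex, it would rise above one of its chords. The second inequality of \eqref{eq:mid} would then fail, for all small $\delta$, at the rightmost point between the chord's ends where the excess is largest. So $\phi$ is convex. The same argument applies to $-l$, so $l$ is regular.
\end{proof}

Linear latencies are regular. This answers the question in Section 4 of \cite{CKS}, where a negative answer was expected: linear network games always have pure equilibria.

\begin{Cor}\label{cor:sp}
Suppose $\kappa=1$, as is the case if $G$ is series-parallel.
\begin{enumerate}
\item[(a)] For linear latencies, any Nash flow of value $\alpha$ and any best response to it form a pure equilibrium of $G_\alpha$.
\item[(b)] If every $zl_e(z)$ is convex, there is a pair $(\w,\y)$ in which $\w$ is a selfish response to $\y$ of value $\alpha$ and $\y\cong br(\w)$. In every such pair, $\w$ is a maximin strategy for MAL. If the latencies are regular, $\w$ is an equilibrium strategy.
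\end{enumerate}
\end{Cor}

\begin{proof}
Part (a) is Theorem \ref{thm:main}(b). For part (b), let one player choose $\w$ to minimize \eqref{eq:potential}, and let another choose $\y$ to minimize $C(\w,\y)$. Each objective is continuous and is convex in the player's own strategy, which ranges over a compact convex set. Such a game has an equilibrium \cite{Rosen}, and this is the required pair. For any such pair, Theorem \ref{thm:main}(a) gives
$$\MS\le C(\w,\y)=\min_{\y'}C(\w,\y')\le\MS.$$
The last claim follows from Theorem \ref{thm:pure}.
\end{proof}

Taking $\gamma=\alpha$ in Theorem \ref{thm:main}(c) shows that part (a) of the corollary fails on every network with $\kappa\ge2$.

\section{Determining the Cost of Malice}\label{sec:com}

For a real $d\ge1$, let $\cL_d$ be the class of latencies satisfying $l(\lambda z)\le\lambda^dl(z)$ for all $\lambda\ge1$ and $z\ge0$. It contains the polynomials of degree at most $d$ with non-negative coefficients. The class $\cL_1$ contains all concave latencies.

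SOC's strategy will be to scale the optimal flow and subtract a fraction $q$ of MAL's flow. Taking $q=0$ would give SCALE.

\begin{Lem}\label{lem:scale}
Let all latencies lie in $\cL_d$. For $q\in(0,1)$, put
$$p=\beta+q\kappa\alpha\qquad\mbox{and}\qquad\theta=\frac{d^d\,p^{d+1}}{(d+1)^{d+1}(1-q)\,q^d}.$$
Then $\MS\le\max\{p,\theta\}\,\OPT$.
\end{Lem}

\begin{proof}
Let $\y^*$ be an optimal flow of value $1$, and let MAL play $\x$. Lemma \ref{lem:reroute}, applied to $p\y^*$ and $q\x$, gives a flow $\y\le(p\y^*-q\x)^+$ of value $p-\kappa q\alpha=\beta$.

Consider an edge with $y_e>0$, so that $y^*_e>0$. Put $Y=y_e/y_e^*$ and $Z=(x_e+y_e)/y_e^*$. The inequality $y_e\le py^*_e-qx_e$ gives both $Y\le p$ and $(1-q)Y+qZ\le p$. By the weighted AM-GM inequality,
$$(1-q)Y\cdot\Big(\frac{qZ}{d}\Big)^d\le\Big(\frac{p}{d+1}\Big)^{d+1},$$
which says that $YZ^d\le\theta$. Since $l_e$ is non-decreasing and lies in $\cL_d$,
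$$y_e\,l_e(x_e+y_e)\le Y\max\{1,Z^d\}\;y^*_e\,l_e(y_e^*)\le\max\{p,\theta\}\;y_e^*\,l_e(y^*_e).$$
Summing over the edges completes the proof.
\end{proof}

To state the theorem, consider the equation
\begin{equation}\label{eq:tau}
\alpha=\frac{d+1}{d}\,\Big(\tau-(d+1)\tau^{1-d}+d\,\tau^{-d}\Big).
\end{equation}
The right side equals $0$ at $\tau=1$ and equals $1$ at $\tau=(d+1)^{1/d}$. Its derivative has the sign of $\tau^{d+1}+(d^2-1)\tau-d^2$, which is positive for $\tau>1$. So \eqref{eq:tau} has a unique solution $\tau\in(1,(d+1)^{1/d})$. With this $\tau$, define
$$R_d(\alpha)=\Big(1-\frac{\alpha d}{(d+1)\tau}\Big)^{-1}.$$

\begin{Thm}\label{thm:com}
Let $G$ be a network with at least two paths, let $d\ge1$, and let $\alpha\in(0,1)$. The maximum of $\CoM$ over all latencies in $\cL_d$ on $G$ is
$$R_d(\alpha)\quad\mbox{if }\kappa=1,\qquad\qquad\big(1+(\kappa-1)\alpha\big)^d\quad\mbox{if }\kappa\ge2.$$
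It is attained by latencies that are constants or multiples of $z^d$.
\end{Thm}

If $G$ has only one path, then trivially $\CoM=1$.\medskip

\begin{proof}
{\em The case $\kappa\ge2$.} Put $\sigma=\beta+\kappa\alpha=1+(\kappa-1)\alpha$. Lemma \ref{lem:gadget} gives an instance with $\CoM\ge\sigma^d$. For the upper bound, take $q=d\beta/(\sigma+d\beta)$ in Lemma \ref{lem:scale}. Then
$$p=\frac{(d+1)\beta\sigma}{\sigma+d\beta}\qquad\mbox{and}\qquad\theta=\beta\sigma^d.$$
It remains to check that $p\le\theta$, that is, $\sigma^{d-1}(\sigma+d\beta)\ge d+1$. Since $\sigma\ge1+\alpha$, the left side is at least
$$(1+\alpha)^{d-1}\big(d+1-(d-1)\alpha\big).$$
This function of $\alpha$ is log-concave on $[0,1]$. Its values at the endpoints are $d+1$ and $2^d\ge d+1$, so it is at least $d+1$ throughout.

\smallskip
{\em The case $\kappa=1$, upper bound.} Take $q=1-\tau^d/(d+1)\in(0,1)$. By \eqref{eq:tau},
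\begin{equation}\label{eq:p}
p=1-(1-q)\alpha=\frac{\tau(d+1-\tau^d)}{d}=\frac{(d+1)q\tau}{d}.
\end{equation}
Hence $\theta=p\tau^d/((d+1)(1-q))=p$. Lemma \ref{lem:scale} now gives
$$\CoM\le p/\beta=(1-q\alpha/p)^{-1}=R_d(\alpha).$$

{\em The case $\kappa=1$, lower bound.} Take distinct paths $P$ and $Q$, and an edge $e\in P\setminus Q$. The edge $e$ and the edges outside $P$ form a cut. A minimal cut $T$ inside it contains $e$ and also an edge of $Q$, so $|T|\ge2$. Give latency $0$ to the edges outside $T$. Every path meets $T$ exactly once and every edge of $T$ lies on a path, so we obtain a game on parallel links indexed by $T$.

Keep $p$ and $q$ as above, and put
$$Y=\frac{d+1-\tau^d}{d\,\tau^{d-1}}>0,\qquad\xi=\tau-Y.$$
By \eqref{eq:tau}, $\xi=\alpha+(d+1)(\tau-1)\tau^{-d}>\alpha$, so $\rho=\alpha/\xi$ lies in $(0,1)$. Give $e$ the latency $(z/\rho)^d$, and give the other edges of $T$ the constant latency $d+1$. Sending $\rho$ units through $e$ shows that $0<\OPT\le d+1-d\rho$.

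Let MAL send all its flow through $e$. If SOC sends $\eta$ units through $e$, she pays
$$(d+1)\beta+\eta\left(\Big(\frac{\alpha+\eta}{\rho}\Big)^d-(d+1)\right).$$
This is convex in $\eta\ge0$. At $\eta=\rho Y$ we have $(\alpha+\eta)/\rho=\tau$, and the derivative is $\tau^d+dY\tau^{d-1}-(d+1)=0$. Using $\beta=p-q\rho\xi$ and \eqref{eq:p}, we get
$$\MS\ge(d+1)(\beta-q\rho Y)=(d+1)(p-q\rho\tau)=p\,(d+1-d\rho)\ge p\cdot\OPT.$$
Thus $\CoM\ge p/\beta=R_d(\alpha)$.
\end{proof}

For $d=1$, put $\omega=\tau-1\in(0,1)$. Equation \eqref{eq:tau} becomes $\alpha=2\omega^2/(1+\omega)$, so $\omega=(\alpha+\sqrt{\alpha^2+8\alpha})/4$ and
$$R_1(\alpha)=\frac{(1+\omega)^2}{1+2\omega}=1+\frac{\omega^2}{1+2\omega}<\min\Big\{\frac43,\ 1+\frac\alpha2\Big\}.$$
For example, $R_1(1/3)=9/8$, attained by two links with latencies $2$ and $3z$, while the bound of \cite{CKS} is $7/6$. As $\alpha\to1$, $R_d(\alpha)$ tends to $(1-d(d+1)^{-(d+1)/d})^{-1}$, the price of anarchy for polynomials of degree $d$ \cite{Rou03}.

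\medskip\noindent
{\bf Remark:} For regular latencies, Theorems \ref{thm:pure} and \ref{thm:com} with $d=1$ bound SOC's cost in either order of play. For $d>1$ it is essential that MAL moves first. On $k$ parallel links with latency $z^d$ we have $\OPT=k^{-d}$. If SOC moves first, she puts at least $\beta/k$ on some link, and MAL can join her there. So $\SM/(\beta\,\OPT)\ge\alpha^dk^{d-1}$, which is unbounded.

\section{Extension to General Congestion Games}\label{sec:general}

A general non-atomic congestion game has a finite set $E$ of resources and finitely many populations. Population $i$ has a share $r_i>0$ of the demand and a family $\mathcal S_i$ of non-empty subsets of $E$ as its strategies. MAL controls an $\alpha$ fraction of every population. Put
$$\cP=\sum_i r_i\,\mathrm{conv}\{\one_S:S\in\mathcal S_i\}.$$
Flows, $D$, selfish responses and best responses are defined from $\cP$ as in Section \ref{sec:prelim}. The first half of Theorem \ref{thm:pure} holds with the same proof.

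To generalize the overlap, we turn Lemma \ref{lem:tight} into a definition. Call $(\bc,\bm)$ {\em tight} if $0\le\bc\le\bm$ and, whenever $c_e<m_e$, some $\bv\in\cP$ with $\bm\cdot\bv=D(\bm)$ has $v_e>0$. Let $\kappa^*$ be the least non-negative number such that
$$(\bm-\bc)\cdot\bp\le\kappa^*\,(D(\bm)-D(\bc))\qquad\mbox{for all tight $(\bc,\bm)$ and all $\bp\in\cP$.}$$
This number is finite. Indeed, the point $\bv$ above can be taken to be one of the finitely many vertices of $\cP$, and
$$(m_e-c_e)v_e\le(\bm-\bc)\cdot\bv\le D(\bm)-D(\bc).$$
For a network, $\kappa^*=\kappa$. Lemma \ref{lem:tight} gives $\kappa^*\le\kappa$, and the tight pairs $(0,\one_T)$, for minimal cuts $T$, give the reverse inequality.

\begin{Thm}\label{thm:general}
In every non-atomic congestion game, Theorem \ref{thm:main}(a), Theorem \ref{thm:main}(b) and Lemma \ref{lem:scale} hold with $\kappa^*$ in place of $\kappa$. So do the upper bounds of Theorem \ref{thm:com}, when $\kappa^*=1$ or $\kappa^*\ge2$.

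The factor $\kappa^*$ is optimal for each $\cP$, in the following sense. For every $k\in[0,\kappa^*)$ and all sufficiently small $\alpha$, there are linear latencies, a Nash flow $\w$ of value $k\alpha$, and a flow $\y\cong br(\w)$, such that $\w$ is a selfish response to $\y$ and $C(\w,\y)<\MS$.
\end{Thm}

\begin{proof}
The proofs of the listed statements use the network only through Lemmas \ref{lem:reroute} and \ref{lem:tight}. The latter now holds by definition, so we prove the former.

Put $v'=v-\kappa^*\nu$ and $\bh=(\z-\x)^+$. By linear programming duality,
$$\min\{\bc\cdot\y:\y\in v'\cP,\ \y\le\bh\}=\sup_{\bg\ge0}\ \big(v'D(\bc+\bg)-\bg\cdot\bh\big),$$
where the left side is $+\infty$ if no $\y$ is feasible. Given $\bg$, replace it by a vector of least coordinate sum among those $\bg'$ with $0\le\bg'\le\bg$ and $D(\bc+\bg')=D(\bc+\bg)$. This does not decrease the dual objective. Put $\bm=\bc+\bg$. The pair $(\bc,\bm)$ is now tight: if $g_e>0$ and no $\bm$-minimizing vertex used $e$, we could lower $g_e$ slightly without changing $D(\bm)$. Therefore
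\begin{align*}
v'D(\bm)-\bg\cdot\bh&\le v'D(\bm)-\bm\cdot\z+\bc\cdot\z+\bg\cdot\x\\
&\le(v'-v)D(\bm)+\bc\cdot\z+\kappa^*\nu\,(D(\bm)-D(\bc))\ =\ \bc\cdot\z-\kappa^*\nu D(\bc).
\end{align*}
So the minimum is finite and satisfies the bound of Lemma \ref{lem:reroute}.

For optimality, choose a tight pair $(\bc,\bm)$ and a point $\bp\in\cP$ with $\bg\cdot\bp>k\Delta$, where $\bg=\bm-\bc$ and $\Delta=D(\bm)-D(\bc)$. Let $F$ be the face of $\cP$ on which $\bm$ is minimized. Choose $\bu\in F$ positive on the support of $\bg$, and choose $\bv\in F$ maximizing $\bg\cdot\bv$. Then $\bg\cdot\bv\le\Delta$. Since $\cP$ has finitely many vertices, there is an $\epsilon\in(0,1/4]$ such that $\bv$ minimizes both $\bm-\epsilon\bg$ and $\bm-2\epsilon\bg$ over $\cP$.

Put $\y=\beta\bu$ and $\w=k\alpha\bv$. Define linear latencies by
$$a_e=\epsilon g_e/y_e\quad(a_e=0\mbox{ if }g_e=0),\qquad b_e=m_e-2\epsilon g_e-a_ew_e.$$
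On the support of $\bg$ we have $m_e-2\epsilon g_e\ge m_e/2>0$ and $a_ew_e=O(\alpha)$. So all $b_e$ are non-negative for small $\alpha$. We have $l(\w)=\bm-2\epsilon\bg$ and $l(\w+\y)=\bm-\epsilon\bg$, so $\w$ is a Nash flow and a selfish response to $\y$. The gradient of $C(\w,\cdot)$ at $\y$ is $\bm$, so $\y\cong br(\w)$.

Let MAL play $\x=\alpha\bp$, and let $\y+\boldsymbol\delta$ be any flow of value $\beta$. Then $\bm\cdot\boldsymbol\delta\ge0$. Expanding the cost and completing the square gives
\begin{align*}
C(\x,\y+\boldsymbol\delta)-C(\w,\y)&=\epsilon\,\bg\cdot(\x-\w)+\bm\cdot\boldsymbol\delta+\sum_ea_e\big((x_e-w_e)\delta_e+\delta_e^2\big)\\
&\ge\epsilon\alpha\,(\bg\cdot\bp-k\Delta)-\frac{\alpha^2}{4}\sum_ea_e(p_e-kv_e)^2.
\end{align*}
The last expression does not depend on $\boldsymbol\delta$, and it is positive for small $\alpha$.
\end{proof}

For general congestion games, we have shown $\kappa^*$ to be optimal only for small $\alpha$, and we have only upper bounds on the cost of malice. We leave open its exact value for each such game.

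\end{document}
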